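# An optimal almost sure upper bound of likelihood ratio in regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukumizu and Hagiwara (2002) proved that the log likelihood ratio $\Lambda_n$ of a binary regression model is $O_p(\log n)$ if the regressors have finite VC-dimension $d$ and the true regressor is bounded away from 0 and 1. We prove, with no condition on the true regressor, that $\Lambda_n-d\log n\to-\infty$ almost surely. The coefficient $d$ cannot be lowered, and the divergence can be arbitrarily slow. We also obtain a sharp exponential tail bound that holds for all sample sizes at once, with no iterated logarithm. Both results extend to every noise model of finite $L^1$ length, and both fail for deterministic designs.

## 1 Introduction

In a regular statistical model, twice the log likelihood ratio has a chi-square limit. When the true parameter is not identifiable, the likelihood ratio test statistic (LRTS) can instead diverge. Hartigan (1985) found this for normal mixtures, and Hagiwara et al. (2001) and Fukumizu (2003) proved lower bounds of order $\log n$ for neural networks with redundant units. A critical value or a model selection penalty for such a model has to exceed this growth, so one needs to know how fast the growth can be.

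Fukumizu and Hagiwara (2002) gave a general answer for binary regression with i.i.d. data. If the regressor class has finite VC-dimension $d$ and the true regressor takes values in $[\delta,1-\delta]$, then the LRTS $\Lambda_n$ is $O_p(\log n)$. The coefficient of $\log n$ in their proof is at least of order $d/\delta^2$. Fukumizu and Hagiwara (2003) obtained the same order for other noise models.

This paper determines the optimal form of that theorem. We show that for every true regressor
$$e^{\Lambda_n}=o(n^d)\quad\text{almost surely},$$
and that no smaller rate holds in general. We also show that, with probability at least $1-e^{-t}$, the bound $\Lambda_n\le d\log(Cn/d)+t$ holds for all $n>d$ simultaneously, where $C$ is an absolute constant.

The closest later results come from prediction under logarithmic loss, since in binary regression the expectation of $e^{\Lambda_n}$ given the design is at most the sum of Shtarkov (1987). The truncation argument of Wu et al. (2022a), combined with the counting bound of Haussler and Long (1995), bounds the logarithm of this sum by $2d\log n+O(d)$. This already removes the condition on $\delta$. Wu and Szpankowski (2026) obtain sequential regret of order $\log n$ under an unknown i.i.d. design, for two-level regressors built on a VC class. For logistic regression with $d$ covariates, Chardon, Pathak and Zhivotovskiy (2026) use hyperplane arrangements to prove
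$$\mathrm{Prob}\big(\Lambda_n>d\log(en/d)+t\big)\le e^{-t}\tag{1}$$
for each fixed $n\ge d$ and each design, and they show that this order is sharp for $d\ge3$. A maximal inequality and a union bound over dyadic sample sizes turn their estimate into the almost sure bound $d\log n+(1+\epsilon)\log\log n$. We show that for VC classes an iterated logarithm is unavoidable if the design is deterministic. Our theorem therefore cannot be obtained from estimates that hold for every design sequence.

Our method is to simulate the responses of all the regressors on one probability space and to count the distinct response patterns. At a single sample size, Sauer's lemma then gives a bound like (1). Two further steps are needed. The first is a counting inequality that is summable over all dyadic sample sizes (Lemma 6). It rests on the one-inclusion graph of Haussler, Littlestone and Warmuth (1994), which we follow backwards along a random permutation, as Wu et al. (2022b) do to bound prediction mistakes. The second step deals with the fact that a pattern does not determine the likelihood. We attach random weights to the patterns, and use two tilted noise models to show that the weights follow the likelihood closely enough.

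Section 2 states the results. Section 3 contains the lemmas, and Section 4 proves the main theorem. The lower bounds and a corollary are proved in Section 5.

## 2 Main theorem

Let $(\mathcal X,\mathfrak B,Q)$ be a probability space and $I\subset\mathbb R$ an interval. For a class $\mathcal F$ of measurable functions $\mathcal X\to I$, we write $\dim_{VC}\mathcal F$ for the VC-dimension of the subgraphs $\{(x,u)\mid u\le f(x)\}$.

A *noise model* is a family of probability densities $r(y\mid u)$, $u\in I$, on a $\sigma$-finite measure space $(\mathcal Y,\nu)$. Its *length* is
$$\Gamma=\sup_{u_0<\dots<u_m}\ \sum_{j=1}^m\int|r(y\mid u_j)-r(y\mid u_{j-1})|\,\nu(dy).$$
Binary regression is the case $I=[0,1]$, $r(1\mid u)=u$, $r(0\mid u)=1-u$, for which $\Gamma=2$. The length is also finite for binomial responses, and for Poisson, Gaussian, Laplace or Cauchy responses when $I$ is bounded.

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d., where $X_i$ has law $Q$ and $Y_i$ has conditional density $r_0(y\mid x)$. This density is arbitrary and need not belong to the model. In the binary case we write $p_0(x)=r_0(1\mid x)$. The LRTS is
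$$\Lambda_n=\sup_{f\in\mathcal F}L_n(f),\qquad L_n(f)=\sum_{i=1}^n\log\frac{r(Y_i\mid f(X_i))}{r_0(Y_i\mid X_i)}.$$
We assume throughout that $\Lambda_n$ is measurable, and that either $\mathcal F$ is countable or $r(y\mid u)$ is continuous in $u$, as it is in the binary case.

**Theorem 1.** *Let $d\ge1$ be an integer, and suppose that $\dim_{VC}\mathcal F\le d$ and $\Gamma<\infty$. Then the following hold for every $Q$ and $r_0$.*

*(i) Almost surely, $\Lambda_n-d\log n\to-\infty$.*

*(ii) There is an absolute constant $C$ such that, for all $t\ge0$,*
$$\mathrm{Prob}\Big(\Lambda_n>d\log\frac{C(1+\Gamma)n}{d}+t\ \text{ for some }n>d\Big)\le e^{-t}.$$

The proof gives $C=10^{10}$, which we have not tried to reduce. The next theorem shows that Theorem 1 is optimal already in the binary case.

**Theorem 2.** *Let $d\ge1$. Each statement below holds for some binary regression model in which the regressors take values in $(0,1)$, $\dim_{VC}\mathcal F=d$, and $p_0\in\mathcal F$.*

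*(i) Given any sequence $\omega_n\to\infty$: almost surely, $\Lambda_n\ge d\log n-\omega_n$ for infinitely many $n$.*

*(ii) With $p_0\equiv1/2$: almost surely, $\Lambda_n\ge d\log n-7d\log\log n$ for all large $n$.*

*(iii) Given $n>d$ and $t\ge0$: $\mathrm{Prob}(\Lambda_n\ge d\log(n/d)+t)\ge e^{-t}/2$.*

*(iv) With a deterministic design and independent responses: almost surely, $\Lambda_n\ge d\log(n/2)+\log\log(n/2)$ for infinitely many $n$.*

Thus a penalty of $d\log n$ almost surely prevents a model of dimension $d$ from being preferred to the truth for large $n$, and no penalty $d\log n-\omega_n$ does so for all models. Theorem 1-(ii) allows the test to be repeated after every observation, and Theorem 2-(iii) shows that this affects only the constant $C$.

By Theorem 2-(ii), the coefficient $d$ is optimal even under the boundedness assumption of Fukumizu and Hagiwara (2002). Under that assumption our upper and lower bounds differ by $O(d\log\log n)$, and we do not determine the second-order term.

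Truncation extends the coefficient $d$ to unbounded regressors with additive noise.

**Corollary 3.** *Let $Y=f_0(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a bounded unimodal density $q$ with mode 0. Let $r(y\mid u)=q(y-u)$, and let $\mathcal F$ be a countable class of real functions with $\dim_{VC}\mathcal F\le d$, where $d\ge1$. If $\varepsilon$ has moments of all orders, then $\limsup\Lambda_n/\log n\le d$ almost surely. If $\varepsilon$ is Gaussian, then $\Lambda_n\le d\log n+(d/2+o(1))\log\log n$ almost surely.*

## 3 Preliminary lemmas

Fix a real number $t$, and put
$$n_k=2^kd,\qquad t_k=t+kd\log2.$$
For $k\ge1$, *block $k$* is the set of integers $n$ with $n_{k-1}<n\le n_k$.

For a vector $w$ with at least $d$ nonnegative entries, let $a(w)$ be the sum of its $d$ largest entries and $b(w)$ the sum of the others. Given $z\ge d$, a vector whose length lies in block $k$ is called *$z$-critical* if
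$$\tfrac12b(w)-z\ \le\ t_k-a(w)\ \le\ 68\,b(w)+z.\tag{2}$$
Lemmas 4–6 show that critical vectors are rare. Lemmas 7–9 connect them with the likelihood.

We regard a set $V$ of integer vectors as a class of functions on the coordinates, and write $V_S$ for its restriction to a set $S$ of coordinates. The first lemma is the known orientation property of one-inclusion graphs (Haussler et al. 1994, Rubinstein et al. 2009). We include the proof by monomial bases, a method used by Hanneke et al. (2026) and Pabbaraju (2026).

**Lemma 4.** *Let $V\subset\mathbb Z^S$ be finite, with $\dim_{VC}V\le d<n=|S|$. There are sets $J(v)\subset S$, $v\in V$, with $|J(v)|\ge n-d$ and the following property. For each $i\in S$, every element of $V_{S\setminus\{i\}}$ has exactly one extension $v\in V$ with $i\in J(v)$.*

*Proof.* Let $W\subset V$. The products $\prod_{i\in T}1\{v_i\ge c_i\}$, with $T\subset S$ and $c_i\in\mathbb Z$, span the real functions on $W$. Any $d+1$ of these indicators miss some binary pattern on $W$. Expanding the indicator of that pattern expresses their product through products with fewer factors. Hence there is a basis consisting of $|W|$ products with at most $d$ factors each.

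The basis elements that omit coordinate $i$ are linearly independent functions on $W_{S\setminus\{i\}}$. Each basis element omits at least $n-d$ coordinates, so
$$\sum_{i\in S}|W_{S\setminus\{i\}}|\ge(n-d)|W|.$$
By Hall's theorem, we can assign to each $v\in V$ exactly $n-d$ of the pairs $(i,v|_{S\setminus\{i\}})$, using no pair twice. Assign each unused pair to any one of its extensions. Let $J(v)$ consist of the indices of the pairs assigned to $v$. $\square$

**Lemma 5.** *Consider a finite Markov chain whose states carry nonnegative vectors. When the vector has length $n>d$, the chain deletes one entry, chosen uniformly from a set of at least $n-d$ entries that depends on the state. It stops at length $d$. From any initial state, the expected number of blocks in which the chain visits a $z$-critical vector is at most $500z$.*

*Proof.* Both $a$ and $b$ are nonincreasing along the chain. Deleting $w_i$ lowers $b$ by $\min(w_i,w_*)$, where $w_*$ is the $(d+1)$-th largest entry. The $n-d$ smallest of these decrements sum to $b$, so the expected decrement is at least $b/(n-d)$. In going from length $n$ to length $m$, the expectation of $b$ is therefore multiplied by at most
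$$(m-d)/(n-d)\le m/n.\tag{3}$$
By the strong Markov property we may start from a critical vector in block $k$, with values $a_0$ and $b_0$.

First consider critical vectors with $b>z$. There are none if $b_0=0$. If one occurs in block $k-j$, where $j\ge1$, then (2) gives
$$68b+z\ge t_{k-j}-a\ge t_k-a_0-jd\ge b_0/2-z-jd.$$
Since $d\le z<b$, this implies $b\ge b_0/(2(70+j))$. The same lower bound then holds at length $n_{k-j}$, where the expectation of $b$ is at most $2^{1-j}b_0$ by (3). By Markov's inequality, the expected number of blocks with such a visit is at most
$$1+\sum_{j\ge1}4(70+j)2^{-j}=289.$$

Next consider critical vectors with $b\le z$. At the first of them, mark the $d$ largest entries. From then on, let $\alpha$ be the sum of the marked entries that survive. It takes at most $d+1$ values along the path, and $\alpha\le a\le\alpha+z$. By (2), a critical vector with $b\le z$ in block $l$ requires $\alpha-z\le t_l\le\alpha+70z$. The number of such $l$ is at most
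$$(d+1)\Big(\frac{71z}{d\log2}+1\Big)\le207z.$$
Finally, $289+207z\le500z$. $\square$

Now let $N=n_K$, let $V\subset\mathbb Z^N$ be finite, and let $\psi_1,\dots,\psi_N:\mathbb Z\to[0,\infty)$ be weight functions. For a permutation $\pi$ of $\{1,\dots,N\}$, a *word* is a sequence $(v_{\pi(1)},\dots,v_{\pi(n)})$ with $v\in V$. It is $z$-critical if the vector $(\psi_{\pi(i)}(v_{\pi(i)}))_{i\le n}$ is. Let $A_k(\pi,z)$ be the largest size of a set of $z$-critical words, with lengths in block $k$, none of which is a prefix of another.

**Lemma 6.** *If $\dim_{VC}V\le d$ and $\pi$ is uniformly distributed, then*
$$\sum_{k=1}^K\binom{n_k}{d}^{-1}\mathbb E\,A_k(\pi,z)\le500z\binom Nd^{-1}\sum_{|S|=d}|V_S|.\tag{4}$$

*Proof.* We define a Markov chain on the states $\xi=(S,v)$, where $S\subset\{1,\dots,N\}$, $|S|\ge d$ and $v\in V_S$. Call $|S|$ the level of the state. If $|S|>d$, apply Lemma 4 to $V_S$ and delete a coordinate chosen uniformly from $J(v)$. The chain stops at level $d$. With the vectors $(\psi_i(v_i))_{i\in S}$, it satisfies the hypothesis of Lemma 5. Let $P$ be its transition matrix, with zero rows at level $d$.

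Give each state of level $n$ the mass
$$m(\xi)=m_n:=\binom Nn^{-1}\binom nd^{-1}.$$
By Lemma 4, a state of level $n-1$ has exactly $N-n+1$ predecessors, and each moves to it with probability at most $1/(n-d)$. Since $m_n(N-n+1)/(n-d)=m_{n-1}$, the measure $\iota=m-mP$ is nonnegative. As $P$ is nilpotent, $m=\sum_{j\ge0}\iota P^j$. In other words, $m$ is the occupation measure of the chain started from $\iota$. Every path visits level $d$ exactly once, so
$$\sum_\xi\iota(\xi)=\binom Nd^{-1}\sum_{|S|=d}|V_S|.\tag{5}$$

Let $h_k(\xi)$ be the probability that the chain started at $\xi$ visits a critical state in block $k$. We claim that
$$\mathbb E\,A_k(\pi,z)\le\binom N{n_k}^{-1}\sum_{\xi\text{ of level }n_k}h_k(\xi).\tag{6}$$

Fix $\pi$ and a set of words attaining $A_k(\pi,z)$. Extend each word to length $n_k$, one coordinate at a time, always taking the unique extension $v$ whose new coordinate belongs to $J(v)$. No word is a prefix of another, so the extended words are distinct. From each of them, deleting $\pi(n_k),\pi(n_k-1),\dots$ in this order follows a possible path of the chain until a critical state in block $k$ is first reached.

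Now condition on the set $S=\{\pi(1),\dots,\pi(n_k)\}$. A given path from $(S,v)$ to level $n$ agrees with the deletion order of $\pi$ with probability $\prod_{j=n+1}^{n_k}j^{-1}$. This is at most its probability under the chain. Summing over the paths stopped at their first critical state in block $k$, summing over $v$, and averaging over $S$ proves (6).

By (6) and the Markov property,
$$\binom{n_k}d^{-1}\mathbb E\,A_k(\pi,z)\le\sum_{\xi\text{ of level }n_k}m(\xi)h_k(\xi)\le\sum_\xi\iota(\xi)h_k(\xi).$$
Lemma 5 gives $\sum_kh_k(\xi)\le500z$, and (5) completes the proof. $\square$

We turn to the noise model. Fix a probability density $r_0$ on $\mathcal Y$, write $r=r(\cdot\mid u)$, and let
$$\Delta=\Delta(u)=\int\frac{(r-r_0)^2}{r+r_0}\,d\nu\in[0,2],$$
with $0/0=0$. On $\{r_0>0\}$, define
$$\rho=\frac r{r_0},\qquad\eta=\log\min(\rho,16),\qquad\mu=\Big(\log\frac\rho{16}\Big)_++\frac\Delta2,$$
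$$g^0=r,\qquad g^+=r\min(\rho,16)\,e^{-17\Delta},\qquad g^-=\Big\{\frac{r+r_0}2-\frac{(r-r_0)^2}{4(r+r_0)}\Big\}e^{\Delta/4}.$$
Set $g^0=g^+=g^-=0$ on $\{r_0=0\}$.

**Lemma 7.** *For $\sigma\in\{0,+,-\}$, the function $g^\sigma$ is nonnegative and has integral at most one. Where $r_0>0$ and $r>0$,*
$$\log\frac{g^+}{r_0}=\log\rho+\eta-17\Delta,\qquad\log\frac{g^-}{r_0}\ge\log\rho-\frac\eta2+\frac\Delta4.\tag{7}$$

*Proof.* We have
$$\rho\min(\rho,16)\le2\rho-1+17\frac{(\rho-1)^2}{\rho+1}.$$
This is clear for $\rho\le16$. For $\rho\ge16$, the difference of the two sides is $3\rho-52+68/(\rho+1)$, which vanishes at 16 and increases. Hence $\int g^+d\nu\le(1+17\Delta)e^{-17\Delta}\le1$. The expression in braces in $g^-$ is nonnegative on $\mathcal Y$, so $\int g^-d\nu\le(1-\Delta/4)e^{\Delta/4}\le1$.

The equality in (7) is the definition of $g^+$. With $\phi=(\rho-1)/(\rho+1)$, the inequality follows from
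$$\frac{1+\rho}2\Big(1-\frac{\phi^2}2\Big)\ge\frac{1+\rho}2\max\Big(\sqrt{1-\phi^2},\frac12\Big)\ge\max\Big(\sqrt\rho,\frac\rho4\Big)=\rho e^{-\eta/2}.\qquad\square$$

The *random rounding* of $\mu\ge0$ is $\lfloor\mu+U\rfloor$, where $U$ is uniform on $[0,1)$. It equals the integer $w$ with probability $(1-|w-\mu|)_+$. Its mean is $\mu$ and its variance is at most $\min(\mu,1)$.

**Lemma 8.** *Fix $\sigma\in\{0,+,-\}$ and a finite set $I_0\subset I$. There are jointly distributed variables $\tilde Y(u)\in\mathcal Y\cup\{\dagger\}$ and $w(u),c(u)\in\{0,1,2,\dots\}$, for $u\in I_0$, with the following properties.*

*(i) $\tilde Y(u)$ has density $g^\sigma(\cdot\mid u)$ on $\mathcal Y$, and its remaining mass is at $\dagger$. Given $\tilde Y(u)=y\in\mathcal Y$, the variable $w(u)$ is a random rounding of $\mu(y,u)$.*

*(ii) $c$ is nondecreasing, and $c(u)=c(u')$ implies $(\tilde Y(u),w(u))=(\tilde Y(u'),w(u'))$.*

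*(iii) The expected number of values taken by $c$ is at most $1+900\Gamma$.*

*Proof.* Take two parameter values, and mark the quantities belonging to the second with a prime. Write $g=g^\sigma$ and $\epsilon=\|r-r'\|_1$. The integrand of $\Delta$ has derivative in $[-3,1]$ as a function of $r$, so $|\Delta-\Delta'|\le3\epsilon$.

The factor $r\min(\rho,16)$ is 32-Lipschitz in $r$ and has integral at most 16. The factor in braces in $g^-$ is $5/4$-Lipschitz in $r$ and has integral at most 1. In all three cases, therefore,
$$\|g-g'\|_1\le(32+16\cdot17\cdot3)\epsilon=848\epsilon.$$

Put $\bar r=\max(r,16r_0)$. Then $g\le16\bar r$ and
$$|\mu-\mu'|\le\frac{|r-r'|}{\min(\bar r,\bar r')}+\frac{3\epsilon}2,$$
so that $\int\min(g,g')|\mu-\mu'|\,d\nu\le17.5\epsilon$. The laws of the roundings of $\mu$ and $\mu'$ are at $\ell^1$ distance at most $2|\mu-\mu'|$. Thus the two joint densities of $(y,w)$ prescribed in (i) are at $L^1$ distance at most $883\epsilon$. Put the missing mass at $(\dagger,0)$. The resulting probability laws have total variation distance at most $883\epsilon$.

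Now generate the pairs $(\tilde Y(u),w(u))$ in increasing order of $u$, by maximal coupling of consecutive laws. That is, if $\gamma$ and $\gamma'$ are consecutive densities, keep the current pair with probability $\min(1,\gamma'/\gamma)$, and otherwise redraw it from the density proportional to $(\gamma'-\gamma)_+$. The probability of a redraw is the total variation distance. Let $c(u)$ be the number of redraws up to $u$. Then (i) and (ii) hold, and the expected total number of redraws is at most $883\Gamma$. $\square$

**Lemma 9.** *Let $n$ lie in block $k$, and let $s\ge1$. For $i\le n$, take densities $r_{0,i}$, values $u_i\in I$ and points $y_i$ with $r_{0,i}(y_i)>0$. Define $g_i^\sigma,\eta_i,\Delta_i,\mu_i$ accordingly, and put*
$$L^\sigma=\sum_{i=1}^n\log\frac{g_i^\sigma(y_i\mid u_i)}{r_{0,i}(y_i)}.$$
*Suppose that $L^0>t_k$ and $\max_\sigma L^\sigma\le t_k+s$. Then the vector $w$ of independent random roundings of $\mu_1,\dots,\mu_n$ is $z_s$-critical with probability at least $1/2$, where $z_s=238d+2s$.*

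*Proof.* Let $H=\sum\eta_i$, $D=\sum\Delta_i$ and $M=\sum\mu_i=L^0-H+D/2$. By (7),
$$L^+=L^0+H-17D,\qquad L^-\ge(L^0+M)/2.$$
The first relation gives $H\le17D+s$, and hence $t_k<L^0\le M+33D/2+s$. The second gives $M\le t_k+2s$. Since $\Delta_i\le\min(2,2\mu_i)$, we also have $D\le2d+2b(\mu)$. Therefore
$$b(\mu)-2s\le t_k-a(\mu)\le34b(\mu)+33d+s.\tag{8}$$

Rounding changes each entry by less than one, so $|a(w)-a(\mu)|\le d$. The variance of $\sum w_i$ is at most $d+b(\mu)$. By Chebyshev's inequality, with probability at least $1/2$,
$$\Big|\sum_iw_i-M\Big|\le\sqrt{2(d+b(\mu))}\le1+\frac{d+b(\mu)}2.$$
On this event $|b(w)-b(\mu)|\le b(\mu)/2+3d$, that is,
$$\tfrac23b(w)-2d\le b(\mu)\le2b(w)+6d.$$
Substitution in (8) gives
$$\tfrac12b(w)-3d-2s\le t_k-a(w)\le68b(w)+238d+s.\qquad\square$$

## 4 Proof of the main theorem

Both assertions of Theorem 1 follow from the inequality
$$\sum_{k=1}^\infty\mathrm{Prob}\Big(\max_{n_{k-1}<n\le n_k}\Lambda_n>t_k\Big)\le2\cdot10^6\,d\,\{e(1+900\Gamma)\}^d\,e^{-t},\tag{9}$$
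which we prove for every real $t$. Part I reduces (9) to a finite problem, Part II bounds each term by a count of words, and Part III sums the terms.

**I).** It suffices to bound the first $K$ terms for each $K$. Let $N=n_K$, and let $\pi$ be a uniform permutation of $\{1,\dots,N\}$, independent of the sample. Presenting the observations in the order $\pi(1),\pi(2),\dots$ does not change their joint law. From now on, $L_n$ and $\Lambda_n$ refer to this order.

We condition on the unpermuted design $X_i=x_i$, $i\le N$, and prove the bound for every such design. The responses are then independent with densities $r_0(\cdot\mid x_i)$, and $\pi$ remains uniform and independent of them.

The set $\{(f(x_1),\dots,f(x_N))\mid f\in\mathcal F\}\subset\mathbb R^N$ has a countable dense subset. By our standing assumption, a countable subclass of $\mathcal F$ therefore gives the same $\Lambda_1,\dots,\Lambda_N$. The events in (9) are defined by strict inequalities, so by monotone convergence we may assume that $\mathcal F$ is finite. Fix an enumeration of $\mathcal F$.

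**II).** For each $\sigma\in\{0,+,-\}$, we construct an auxiliary probability space with law $\mathbb P^\sigma$. Apply Lemma 8 at each $i\le N$, with the density $r_0(\cdot\mid x_i)$ and the set $I_0=\{f(x_i)\mid f\in\mathcal F\}$. Do this independently over $i$ and independently of $\pi$. Write $\tilde Y_i^f$, $w_i^f$ and $v_i^f$ for the values of $\tilde Y$, $w$ and $c$ at $u=f(x_i)$, and let $V=\{v^f\mid f\in\mathcal F\}$.

Each $v_i^f$ is a nondecreasing function of $f(x_i)$, so $\dim_{VC}V\le d$ for every realization. By Lemma 8-(ii), we can write $w_i^f=\psi_i(v_i^f)$ for random weight functions $\psi_i$. By independence and Lemma 8-(iii),
$$\mathbb E^\sigma|V_S|\le(1+900\Gamma)^d\qquad\text{whenever }|S|=d.\tag{10}$$

Fix $\pi$ and $k\le K$. For $n$ in block $k$, $f\in\mathcal F$, an index $\sigma$ and an integer $s\ge1$, let $R(n,f,\sigma,s)\subset\mathcal Y^n$ be the set of response sequences $(y_{\pi(1)},\dots,y_{\pi(n)})$ of positive true density for which:

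- $n$ is the first index in block $k$ with $\Lambda_n>t_k$;
- $f$ is the first maximizer of $L_n$ in the enumeration;
- the sums of Lemma 9, evaluated at $f$, satisfy $t_k+s-1<L^\sigma=\max_{\sigma'}L^{\sigma'}\le t_k+s$.

Since $L^0=L_n(f)$, these sets cover the $k$-th event in (9). For $R=R(n,f,\sigma,s)$, the lower bound on $L^\sigma$ and Lemma 9 give
$$
\begin{aligned}
\mathrm{Prob}(R\mid\pi)&\le e^{1-s-t_k}\,\mathbb P^\sigma\big((\tilde Y^f_{\pi(i)})_{i\le n}\in R\big)\\
&\le2e^{1-s-t_k}\,\mathbb P^\sigma\big((\tilde Y^f_{\pi(i)})_{i\le n}\in R,\ (w^f_{\pi(i)})_{i\le n}\text{ is }z_s\text{-critical}\big).
\end{aligned}\tag{11}
$$

Fix $\sigma$, $s$ and a realization of the auxiliary variables. Each pair $(n,f)$ for which the last event in (11) occurs gives a $z_s$-critical word $(v^f_{\pi(i)})_{i\le n}$. Suppose that the word of one such pair $(n,f)$ is a prefix of, or equal to, the word of another pair $(n',f')$. By Lemma 8-(ii), the simulated responses of $f$ and $f'$ agree at $\pi(1),\dots,\pi(n)$. The first condition defining $R$ then forces $n'=n$, and the second forces $f'=f$.

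The number of such pairs is therefore at most $A_k(\pi,z_s)$. Summing (11), we obtain
$$\mathrm{Prob}\Big(\max_{n_{k-1}<n\le n_k}\Lambda_n>t_k\ \Big|\ \pi\Big)\le2e^{-t_k}\sum_\sigma\sum_{s\ge1}e^{1-s}\,\mathbb E^\sigma A_k(\pi,z_s).\tag{12}$$

**III).** Since $\binom{n_k}d\le(e2^k)^d$, we have $e^{-t_k}\le e^{d-t}\binom{n_k}d^{-1}$. The set $V$ and the weights $\psi_i$ depend on neither $k$ nor $\pi$. We can thus average (12) over $\pi$, sum over $k\le K$, and apply Lemma 6 to each realization of the auxiliary variables. By (10) and $z_s\le240ds$, the sum is at most
$$2\cdot3\cdot500\cdot240\,d\,e^{d-t}(1+900\Gamma)^d\sum_{s\ge1}se^{1-s}.$$
The last series equals $(1-e^{-1})^{-2}<2.6$. This proves (9).

For $n$ in block $k$ we have $t_k\le d\log(2n/d)+t$. By (9) and the Borel–Cantelli lemma, for each real $t$ the bound $\Lambda_n\le d\log(2n/d)+t$ holds for all large $n$, almost surely. Letting $t$ run through the negative integers proves (i).

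The right side of (9) is at most $\{C(1+\Gamma)/2\}^de^{-t}$ with $C=10^{10}$. Replacing $t$ by $t+d\log\{C(1+\Gamma)/2\}$ and taking a union bound over the blocks proves (ii). $\square$

## 5 Proofs of the lower bounds and the corollary

*Proof of Theorem 2.* In all four examples, $\mathcal F$ consists of the functions into $(0,1)$ that differ from $p_0$ at no more than $d$ points. Its VC-dimension is clearly at least $d$. The points of a shattered set have distinct first coordinates, and on $d+1$ such points the pattern opposite to that of $p_0$ cannot occur. So the dimension is exactly $d$.

Suppose that $d$ distinct points $x$ occur $m_x\ge1$ times among the first $n$ observations, always with response 1. Letting the regressor tend to 1 at these points gives
$$\Lambda_n\ge\sum_xm_x\log\frac1{p_0(x)}.\tag{13}$$

(i) Let $Q$ be uniform on $(0,1]$. Choose increasing integers $N_j>4^j$ with $\omega_{N_j}\ge dj\log4$, and put $p_0=4^j/N_j$ on $(2^{-j},2^{1-j}]$ for $j\ge1$. Among the first $N_j$ observations, the number in this interval with response 1 is binomial with mean $2^j$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely at least $d$ for all large $j$. Then (13) gives $\Lambda_{N_j}\ge d\log N_j-\omega_{N_j}$.

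(ii) Let $Q(\{j\})$ be proportional to $1/(j\log^2j)$ for $j\ge2$. For large $n$, put $m=\lfloor\log_2(n/\log^6n)\rfloor$. The points with $m\le nQ(\{j\})\le m+1$ satisfy $j\asymp n/\log^3n$. Consecutive values of $\log Q(\{j\})$ differ by an amount of order $1/j$, so the number of these points is of order $n/\log^4n$.

First let the sample size be Poisson with mean $n$. Each of these points then independently receives exactly $m$ observations, all with response 1, with probability of order $m^{-1/2}2^{-m}$. The expected number of points that do so is of order $\log^{3/2}n$. By Chernoff's bound, fewer than $d$ do so with probability at most $\exp(-c\log^{3/2}n)$ for some $c>0$.

Conditioning the sample size to equal $n$ multiplies this bound by $O(\sqrt n)$, and the result is summable in $n$. By (13), almost surely $\Lambda_n\ge dm\log2\ge d\log n-7d\log\log n$ for all large $n$.

(iii) As in the lower bound of Chardon et al. (2026), we make one response value rare. Let $Q$ be uniform on $(0,1]$ and $p_0\equiv(d/n)e^{-t/d}$. The responses can be generated from Bernoulli variables with mean $d/n$ by retaining each 1 with probability $e^{-t/d}$. A binomial variable with integer mean $d$ has median $d$ (Kaas and Buhrman 1980). Hence at least $d$ responses equal 1 with probability at least $e^{-t}/2$, and (13) applies.

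(iv) Let $X_i=i$. Put $p_0(i)=i^{-1}(\log i)^{-1/d}$ for $i\ge3$, and $p_0(1)=p_0(2)=1/2$. Split the integers in $(2^k,2^{k+1}]$ into $d$ nearly equal parts. Each part contains a response 1 with probability of order $k^{-1/d}$, so all parts do with probability of order $1/k$. These events are independent over $k$, and hence infinitely many of them occur almost surely. Apply (13) with $n=2^{k+1}$. $\square$

*Proof of Corollary 3.* For $B\ge1$, clip the functions $f-f_0$ to $[-B,B]$. Let $\Lambda_n^B$ be the LRTS of this class for the responses $\varepsilon_i$. The class has VC-dimension at most $d$, and the noise model on $[-B,B]$ has length at most $4Bq(0)$. By unimodality, $\Lambda_n\le\Lambda_n^B$ whenever $\max_{i\le n}|\varepsilon_i|\le B$.

Take sequences $N_j$ and $B_j$ with $\sum_jN_j\,\mathrm{Prob}(|\varepsilon|>B_j)<\infty$. Apply Theorem 1-(ii) with $t=2\log j$, and then the Borel–Cantelli lemma. Almost surely, for all large $j$,
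$$\Lambda_n\le d\log n+d\log B_j+2\log j+O(1)\qquad(d<n\le N_j).$$
We use this bound for $N_{j-1}<n\le N_j$. For the first assertion, take $N_j=2^j$ and $B_j=N_j^\gamma$, with $\gamma>0$ arbitrarily small. For the second, take $N_j=2^{2^j}$ and let $B_j$ be a sufficiently large constant multiple of $\sqrt{\log N_j}$. $\square$
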